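# The limits of Wald's equation for Markov chains, with an application to bandits with precedence relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be the log-likelihood ratio of a Markov chain with information number $0<\mu<\infty$. In their study of bandits with precedence relations, Chan, Fuh and Hu proved that $ES_\tau=(\mu+o(1))E\tau$ under Harris recurrence, geometric drift and a second moment condition. We determine how far the conclusion and the assumptions can be improved. First, under their assumptions, the remainder is logarithmic on one side and obeys an integral test on the other, and both bounds are sharp. Secondly, for a stationary chain, we give a necessary and sufficient condition for the equation. For bounded increments it is complete convergence. Thirdly, for stationary chains with prescribed mixing and tail bounds, we decide when the equation must hold and find the worst remainder up to absolute constants. Finally, for finite parameter sets and stationary arms with positive information and mixing rate $a_k$, their regret bound is attainable in every model if and only if $a_1+\cdots+a_N=o(\log N)$.

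## 1. Introduction

Let $X_0,X_1,\ldots$ be a Markov chain with transition density $p(x,y;\theta)$, transition operator $P$ and stationary distribution $\pi$. Given a second parameter value $\lambda$, put

$$\xi_t=\log\frac{p(X_{t-1},X_t;\theta)}{p(X_{t-1},X_t;\lambda)},\qquad S_n=\xi_1+\cdots+\xi_n,\qquad \mu=E_\pi\xi_1 .$$

We assume $0<\mu<\infty$. Expectations are under $\theta$, and a subscript gives the initial distribution or state. For an initial distribution $\nu$, define

$$r_\nu^{\pm}(n)=\sup\{\pm E_\nu(S_\tau-\mu\tau):\ \tau\ge0\text{ a stopping time},\ E_\nu\tau\le n\}, \tag{1.1}$$

and let $r_\nu=r_\nu^++r_\nu^-$. We say that *Wald's equation holds under $\nu$* if $r_\nu(n)=o(n)$.

Chan, Fuh and Hu [2, Section 6] proved this property by regeneration, under conditions A3–A5 below. It controls the duration of the tests that decide when a group of arms is abandoned for good; see also [3]. Earlier forms of Wald's equation for Markov random walks are due to Fuh and Lai [7], Moustakides [14] and Fuh and Zhang [8]. They express the remainder through a solution of the Poisson equation. Sethi et al. [17] recently used this method for sequential tests on finite chains, and Janson [11] treated $m$-dependent variables. For general dependence, the usual substitute is a strengthened law of large numbers, such as complete convergence [10] or quick convergence [12]. Complete convergence needs a finite variance even for independent observations [6].

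These results give sufficient conditions. We are not aware of an earlier necessary and sufficient condition for $r_\pi(n)=o(n)$, or of matching bounds for (1.1). We prove the following.

1. Under A3–A5, $r_\nu^+(n)=O(\log n)$ with an explicit optimal constant, and $\sum r_\nu^-(n)^2/n^2<\infty$. Every nondecreasing rate that passes this test is eventually a lower bound for $r_\nu^-$ in some model.
2. For a stationary start, Wald's equation is equivalent to two conditions on fixed sample sizes. For bounded increments it is equivalent to complete convergence of $S_n/n$ to $\mu$.
3. For a stationary start, let the mixing coefficients be at most $a_k$ and the quantile function of $E_x\xi_1$ at most $Q$. The equation holds for all such chains exactly when $\sum_k\int_0^{a_k}Q<\infty$. In that case one Harris recurrent chain attains the worst order of the remainder at all large $n$.
4. In the bandit problem with a finite parameter set and stationary arms, A3–A5 can be replaced by $\sum_{k\le N}a_k=o(\log N)$, and by no weaker bound on the mixing rate.

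Section 2 gives the assumptions and two tools. Sections 3 to 6 contain the four results in this order. The Appendix shows that, for an ergodic chain, Wald's equation holds from almost every fixed initial state. The failures below therefore come from averaging over that state.

## 2. The assumptions and two tools

Let

$$Y(x)=E_x\xi_1\ge0,\qquad C_n=\sum_{t=0}^{n-1}Y(X_t),$$

so that $\pi(Y)=\mu$. Since $E_x\xi_1^-\le1$, every stopping time of finite mean satisfies

$$E_\nu S_\tau=E_\nu C_\tau. \tag{2.1}$$

By monotone convergence, bounded stopping times suffice in (1.1). Theorems 2 and 3(a) use only (2.1), so they apply to the sums $C_n$ of any nonnegative $\pi$-integrable function $Y$.

### 2.1. The assumptions

For one arm and one pair of parameter values, the conditions of [2] give the following. We keep their labels and write $\rho$ for their $1-\bar b$.

**A3.** The chain is irreducible and aperiodic. Some set $G$ is visited infinitely often from every state, and $P(x,\cdot)\ge\delta\varphi(\cdot)$ for $x\in G$, where $\delta>0$ and $\varphi$ is a probability measure on $G$.

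**A4.** There are $V\ge1$, $0<\rho<1$ and $b<\infty$ with $PV\le\rho V+b\mathbf 1_G$, $\nu(V)<\infty$ and $\sup_GV<\infty$.

**A5.** $E_x\xi_1^2\le KV(x)$ for a constant $K$ and all $x$.

These are assumed only in Section 3. Later we use the strong mixing coefficients

$$\alpha_k=\sup_{A,B}|P_\pi\{X_0\in A,X_k\in B\}-\pi(A)\pi(B)|.$$

We have $\|P^k\mathbf 1_B-\pi(B)\|_1\le2\alpha_k$ in $L^1(\pi)$. Integrating over level sets gives

$$\|P^kF-\pi(F)\|_1\le2M\alpha_k\quad\text{if }0\le F\le M. \tag{2.2}$$

### 2.2. The tools

The first tool loses a factor of two in the main term. We apply it only to functions with a small mean.

**Lemma 1.** *If $F\ge0$, $\pi(F)<\infty$ and $\tau\le N$, then*

$$E_\nu\sum_{t<\tau}F(X_t)\le2\pi(F)E_\nu\tau+\sum_{t<N}E_\nu\big|P^{\lceil t/2\rceil}F(X_{\lfloor t/2\rfloor})-\pi(F)\big|.$$

*Proof.* Enlarge $\{\tau>t\}$ to $\{\tau>\lfloor t/2\rfloor\}$ and condition at time $\lfloor t/2\rfloor$. Then use $\sum_{t\ge0}P_\nu\{\tau>\lfloor t/2\rfloor\}=2E_\nu\tau$. □

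The second tool realizes a prescribed function as information. Let $Z_t$ be a countable-state chain with the same law under $\theta$ and $\lambda$, and let $Y\ge0$ be a function of its state. Set $X_t=(Z_t,W_t)$. Given $Z$, the $W_t$ are independent normal variables of variance one. Their means are zero, except that under $\lambda$ the mean of $W_t$ is $\sqrt{2Y(Z_{t-1})}$ for $t\ge1$.

Then $E_x\xi_1=Y(z)$ at $x=(z,w)$. Under either parameter, the conditional second moment of $\xi_1$ is $Y^2+2Y$. We call this the *normal model of $(Z,Y)$*.

## 3. The remainder under the drift condition

**Theorem 1.** (a) *Under A3–A5,*

$$r_\nu^+(n)\le\frac{\mu\log n}{\log(1/\rho)}+O(1),\qquad \sum_{n\ge1}\frac{r_\nu^-(n)^2}{n^2}<\infty. \tag{3.1}$$

*In particular, $r_\nu(n)=o(\sqrt n)$.*

(b) *Let $0<\rho<1$, and let $w\ge0$ be nondecreasing with $\sum w(n)^2/n^2<\infty$. There is a model satisfying A3–A5 with this $\rho$, under both parameter values, for which*

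$$r_\nu^+(n)\sim\frac{\mu\log n}{\log(1/\rho)}\qquad\text{and}\qquad r_\nu^-(n)\ge w(n)\ \text{ for all large }n.$$

Thus $o(\sqrt n)$ cannot be improved to $O(\sqrt n/\log n)$, for example.

*Proof.* (a) Put $U=\sqrt V$. By Jensen's inequality, $PU\le\sqrt\rho\,U+\sqrt b\,\mathbf 1_G$ and $Y\le\sqrt K\,U$.

An irreducible aperiodic chain with geometric drift towards a small set is uniformly ergodic in the norm weighted by the drift function [13, Theorem 16.0.1]. Applying this to $V$ and $U$ gives $\pi(V)<\infty$, and constants $c<\infty$ and $\zeta<1$ with

$$|P^kF-\pi(F)|\le c\zeta^kU\quad\text{whenever }|F|\le U. \tag{3.2}$$

Hence $\gamma=\sum_{k\ge0}(P^kY-\mu)$ satisfies $|\gamma|\le c_1U$ and $\gamma-P\gamma=Y-\mu$. For bounded $\tau$ we obtain the familiar identity [2, 8, 14]

$$E_\nu(S_\tau-\mu\tau)=\nu(\gamma)-E_\nu\gamma(X_\tau). \tag{3.3}$$

Let $\sigma=\inf\{t\ge0:X_t\in G\}$. The process $\rho^{-(t\wedge\sigma)}V(X_{t\wedge\sigma})$ is a supermartingale, so

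$$E_x\sigma\le\frac{\log V(x)}{\log(1/\rho)},\qquad E_x[V(X_t);\sigma>t]\le\rho^tV(x).$$

Apply (3.3) from $x$ with $\tau=\sigma\wedge t$, use $Y\ge0$, and let $t\to\infty$. This gives

$$-\gamma(x)\le\frac{\mu\log V(x)}{\log(1/\rho)}+c_1\sup_GV.$$

Since $E_\nu V(X_\tau)\le\nu(V)+bE_\nu\tau$, Jensen's inequality and (3.3) prove the first half of (3.1).

For the second half, let $Q_U(u)=\inf\{y\ge0:\pi(U>y)\le u\}$ and $\bar Q(u)=u^{-1}\int_0^uQ_U$. Put $M=Q_U(1/n)$ and $F=(U-M)^+$. Apply Lemma 1 to $\tau+1$. By (3.2) and $\sup_tE_\nu U(X_t)<\infty$, the last sum in the lemma is at most a constant $c_2$ independent of $M$ and $\tau$. Thus, if $E_\nu\tau\le n$,

$$E_\nu U(X_\tau)\le M+2(n+1)\pi(F)+c_2\le4\bar Q(1/n)+c_2.$$

By (3.3), $r_\nu^-(n)\le4c_1\bar Q(1/n)+O(1)$. As $\bar Q$ is nonincreasing, Hardy's inequality gives

$$\sum_n\frac{\bar Q(1/n)^2}{n(n+1)}\le\int_0^1\bar Q^2\le4\int_0^1Q_U^2=4\pi(V).$$

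This proves (3.1). Finally, $r_\nu^-(n)^2/n\le\sum_{k\ge n}r_\nu^-(k)^2/k^2\to0$.

(b) Define a chain $Z$ on the integers, started at $0$. From $0$ it jumps to $k\ge1$ with probability $\rho^k/(8k^2)$, jumps to $-j\le-1$ with probability $2^{-j-2}$, and otherwise stays. From $k\ge1$ it moves to $k-1$, and from $-j$ it returns to $0$. Let $\kappa<\infty$ be the mean return time to $0$. Put

$$Y(0)=1,\qquad Y(k)=0,\qquad Y(-j)=y_j:=j+w(\lceil\kappa2^{j+3}\rceil).$$

The assumptions on $w$ give $\sum2^{-j}y_j^2<\infty$.

Take the normal model of $(Z,Y)$, with $G=\{0\}\times\mathbf R$ and

$$V(0)=1,\qquad V(k)=\rho^{-k},\qquad V(-j)=\rho^{-1}+y_j^2.$$

Then $PV\le\rho V$ off $G$, $PV$ is bounded on $G$, and $Y^2+2Y\le3V$. Condition A3 holds because $Z$ stays at $0$ with probability at least $1/2$ and the two normal densities overlap.

Let $\tau_x$ be the hitting time of $x\ne0$ by $Z$, and let $\tau_x'$ be the next visit to $0$. Excursions from $0$ are independent and identically distributed, and the sum of $Y-\mu$ over one excursion has mean zero. The classical Wald equation gives

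$$E(C_{\tau_x'}-\mu\tau_x')=0,\qquad E\tau_x'\le\kappa/P\{Z_1=x\}.$$

Between $\tau_x$ and $\tau_x'$ the path of $Z$ is deterministic. Therefore

$$E(S_{\tau_k}-\mu\tau_k)=\mu k,\qquad E(S_{\tau_{-j}}-\mu\tau_{-j})=\mu-y_j.$$

So $r_\nu^+(n)\ge\mu k$ whenever $8\kappa k^2\rho^{-k}\le n$, which with (a) proves the first assertion. If $\kappa2^{j+2}\le n<\kappa2^{j+3}$ and $j\ge\mu$, then $r_\nu^-(n)\ge y_j-\mu\ge w(n)$. □

## 4. A necessary and sufficient condition

We now start the chain from $\pi$ and drop A3–A5. Let $D_m(x)=E_xS_m$ be the Kullback–Leibler information in the first $m$ observations from $x$. Define

$$\underline\mu=\sup\Big\{c\ge0:\sum_nP_\pi\{C_n<cn\}<\infty\Big\}.$$

**Theorem 2.** (a) $\lim_n r_\pi^-(n)/n=\mu-\underline\mu$.

(b) *Wald's equation holds under $\pi$ if and only if $\underline\mu=\mu$ and*

$$\int\sup_{m\ge0}\{D_m(x)-cm\}\,\pi(dx)<\infty\quad\text{for every }c>\mu. \tag{4.1}$$

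*Proof.* (a) Let $0<c'<c<\underline\mu$, and let $L$ count the integers $s\ge1$ with $C_s<cs$. Then $E_\pi L<\infty$. If $C_t<c't$, every integer in $[c't/c,t]$ is counted, because $C$ is nondecreasing. Hence

$$\sup_t(c't-C_t)\le\frac{c'L}{1-c'/c}.$$

It follows that $c'\le\mu$ and $r_\pi^-(n)\le(\mu-c')n+O(1)$. Thus $\underline\mu\le\mu$ and $\limsup r_\pi^-(n)/n\le\mu-\underline\mu$. When $\underline\mu=0$ these conclusions are immediate.

For the lower bound, suppose $\underline\mu<c_0<c<\mu$. Put $B_t=ct-C_t$ and

$$T=\inf\{t\ge0:B_{t+1}<0\}.$$

This is a stopping time, since $C_{t+1}$ is known at time $t$. We show that $E_\pi T=\infty$, using the counting argument known as Pliss's lemma [16].

Write $c-c_0=2\eta c$. On $\{C_n<c_0n\}$ we have $B_n>2\eta cn$. Call $s\in\{0,\ldots,n-1\}$ *good* if $B_t\ge B_s$ for $s\le t\le n$. The sequence $M_s=\min_{s\le t\le n}B_t$ rises from $M_0\le0$ to $M_n=B_n$. It can rise from $s$ to $s+1$ only if $s$ is good, and then by at most $c$. So there are at least $2\eta n$ good indices.

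At least $\eta n$ of them satisfy $n-s\ge\eta n$. For each of these, the time $T$ computed from the chain shifted by $s$ is at least $\eta n$. By stationarity,

$$\eta n\,P_\pi\{C_n<c_0n\}\le n\,P_\pi\{T\ge\eta n\}.$$

Since $c_0>\underline\mu$, dividing by $n$ and summing gives $E_\pi T=\infty$.

Now choose $N$ so that $\tau=T\wedge N$ has $n-1<E_\pi\tau\le n$. We have $C_\tau\le c\tau$, so $r_\pi^-(n)\ge(\mu-c)(n-1)$. Let $c\downarrow\underline\mu$.

(b) Suppose Wald's equation holds. Then $\underline\mu=\mu$ by (a). Let $\tau$ be the least $m\le N$ maximizing $D_m(X_0)-cm$. Then

$$\int\max_{m\le N}(D_m-cm)\,d\pi=E_\pi(S_\tau-c\tau)\le\sup_{n\ge0}\{r_\pi^+(n)-(c-\mu)n\}<\infty,$$

where the supremum is over real $n$. Letting $N\to\infty$ proves (4.1).

Conversely, assume both conditions. By (a), $r_\pi^-(n)=o(n)$. The preceding argument with signs reversed shows that $\sup_m(cm-D_m)$ is integrable for $c<\mu$. Thus, for every $\varepsilon>0$,

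$$\Gamma=\sup_{m\ge0}\{|D_m-\mu m|-\varepsilon m\}\in L^1(\pi).$$

By the definition of $\Gamma$,

$$0\le D_{2m}-D_m\le(\mu+5\varepsilon)m+(D_{2m}-D_m)\mathbf 1_{\{\Gamma>\varepsilon m\}}. \tag{4.2}$$

Fix an integer $h\ge3$. Divide time into $h$ blocks of length $1$, then $h$ of length $2$, then $h$ of length $4$, and so on. The blocks of length $1$ contribute at most $h\mu$ to $E_\pi C_\tau$.

Any other block $[s,s+m)$ has $s\ge hm/2$. Conditioning at time $s-m$ and using (4.2), we bound its contribution by

$$E_\pi[(D_{2m}-D_m)(X_{s-m});\tau>s-m]\le(\mu+5\varepsilon)mP_\pi\{\tau>s-m\}+\int_{\{\Gamma>\varepsilon m\}}(D_{2m}-D_m)\,d\pi.$$

Since $s+m\le\frac{h+2}{h-2}(s-m)$, the blocks with $s-m<\tau$ have total length at most $\frac{h+2}{h-2}\tau$. The integrands telescope over $m=2,4,8,\ldots$, so the integrals add up to at most

$$h\int D_{\lfloor2\Gamma(x)/\varepsilon\rfloor}(x)\,\pi(dx)\le h\Big(\frac{2(\mu+\varepsilon)}{\varepsilon}+1\Big)\pi(\Gamma)<\infty.$$

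Hence $E_\pi S_\tau\le(\mu+5\varepsilon)\frac{h+2}{h-2}E_\pi\tau+O(1)$ uniformly in $\tau$. As $\varepsilon$ and $h$ are arbitrary, $r_\pi^+(n)=o(n)$. □

**Corollary 1.** *If $\xi_1$ is bounded, Wald's equation holds under $\pi$ if and only if*

$$\sum_nP_\pi\{|S_n-\mu n|>\varepsilon n\}<\infty\quad\text{for every }\varepsilon>0.$$

*Proof.* Let $|\xi_1|\le M$. Theorem 2(a), applied to $Y$ and to $M-Y$, gives the assertion with $C_n$ in place of $S_n$. The martingale $S_n-C_n$ has bounded increments. By the Azuma–Hoeffding inequality, $P_\pi\{|S_n-C_n|>\varepsilon n\}$ is summable. □

## 5. The remainder under mixing

Let $1\ge a_1\ge a_2\ge\cdots\to0$. Let $Q\ge0$ be nonincreasing on $(0,1]$, put $H(u)=\int_0^uQ$, and assume $0<H(1)<\infty$. Denote by $\mathcal M(a,Q)$ the class of models started from $\pi$ for which

$$\alpha_k\le a_k\quad(k\ge1),\qquad \pi\{Y>Q(u)\}\le u\quad(0<u\le1).$$

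For integers $n\ge1$, define

$$u_n=\min_{1\le m\le n}\max(a_m,m/n).$$

Then $1/n\le u_n\le1$ and $u_n\to0$. Combining mixing rates with quantile functions follows Doukhan, Massart and Rio [5], whose condition for the central limit theorem has $Q^2$ where ours has $Q$.

**Theorem 3.** (a) *For every model in $\mathcal M(a,Q)$ and every stopping time $\tau\le N$ with $E_\pi\tau\le n$,*

$$|E_\pi(S_\tau-\mu\tau)|\le9nH(u_n)+8\sum_{k=1}^NH(a_k\wedge u_n). \tag{5.1}$$

*If $\sum_kH(a_k)<\infty$, then $r_\pi(n)\le20nH(u_n)=o(n)$ for all large $n$.*

(b) *The class $\mathcal M(a,Q)$ contains a model satisfying A3 with $r_\pi(n)\ge nH(u_n)/50$ for all large $n$. If $\sum_kH(a_k)=\infty$, Wald's equation fails for this model.*

*Proof.* (a) The tail assumption gives

$$vQ(v)+\pi\big((Y-Q(v))^+\big)\le H(v),\qquad0<v\le1. \tag{5.2}$$

Write $u=u_n$, and choose $m\le nu$ with $a_m\le u$. Put

$$M=Q(u),\qquad Y_1=Y\wedge M,\qquad Y_2=(Y-M)^+.$$

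In the manner of Gordin [9], we solve the Poisson equation approximately. Let

$$g=\sum_{k=0}^{m-1}P^kY_1,\qquad F=|P^mY_1-\pi(Y_1)|+Y_2.$$

Since $g-Pg=Y_1-P^mY_1$,

$$|Y-\mu-(g-Pg)|\le F+\pi(Y_2). \tag{5.3}$$

The stopped sum of $g-Pg$ has mean $\pi(g)-E_\pi g(X_\tau)$. Its absolute value is at most $mM\le nH(u)$.

By (2.2), $\pi(F)\le2uM+\pi(Y_2)$. Hence (5.2) gives $2\pi(F)+\pi(Y_2)\le4H(u)$. We claim that, with $a_0=1$,

$$\|P^kF-\pi(F)\|_1\le4H(a_k\wedge u),\qquad k\ge0. \tag{5.4}$$

If $a_k\ge u$, use the bound $2\pi(F)$. Otherwise take $a_k<v\le u$. As $F\le\max(M,Y)$ and $Q(v)\ge M$, we have $(F-Q(v))^+\le(Y-Q(v))^+$. Split $F$ at level $Q(v)$. By (2.2) and (5.2), the norm in (5.4) is at most $2H(v)$. Let $v\downarrow a_k$.

Now (5.3), Lemma 1 and (5.4) bound the left side of (5.1) by

$$nH(u)+4nH(u)+4H(u)+8\sum_{k=1}^NH(a_k\wedge u),$$

which proves (5.1). If $\sum H(a_k)<\infty$, then $\sum_{k\ge1}H(a_k\wedge u_n)\to0$ by dominated convergence. Concavity gives $nH(u_n)\ge H(1)$, and the bound on $r_\pi$ follows.

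(b) We use an infinite-server queue, a standard source of long-range dependence [4]. For $j\ge1$, put

$$m_j=\min\{m\ge1:a_m<2^{-j}\},\qquad p_j=\frac{2^{-j}}{8m_j},\qquad q_j=Q(2^{-j}).$$

Independently for each $j$ and each integer $s$, an *episode* of type $j$ begins at time $s$ with probability $p_j$. It is active at times $s,\ldots,s+m_j-1$. Let $Z_t$ list the types and ages of the episodes active at time $t$. Let $Y(Z_t)$ be the largest of their values $q_j$, or zero if there are none. Take the normal model of $(Z,Y)$.

*The model belongs to the class.* The expected number of active episodes of type at least $j$ is $2^{-j}/4$. So $Z_t$ is a finite list, and $Z$ is a stationary chain on a countable set. Every state communicates with the empty list, which has a positive holding probability. Thus $Z$ is irreducible, aperiodic and positive recurrent, and A3 holds.

The event $Y>Q(u)$ requires an active type with $2^{-j}<u$, so it has probability at most $u/4$. Also,

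$$0<\mu\le\tfrac18\sum_j2^{-j}q_j\le H(1)/4.$$

Since $q_j\uparrow Q(0+)\ge H(1)$, we have $q_j\ge2\mu$ for all large $j$.

For $k\ge1$, delete from $X_k$ the episodes begun at or before time $0$. The result $X_k'$ is independent of $X_0$. A deleted episode has $m_j>k$, that is, $2^{-j}\le a_k$. Therefore

$$\alpha_k\le2P\{X_k\ne X_k'\}\le a_k/2. \tag{5.5}$$

*The lower bound.* Let $n$ be large, and choose $j$ with $2^{-j}<u_n\le2^{-j+1}$. Since $a_{m_j}<u_n$, the definition of $u_n$ forces $m_j\ge nu_n$. Consequently $\sum_{i\ge j}p_i\le1/(4n)$.

Put $n'=\lceil n/2\rceil$. Let $\sigma$ be the first time in $\{1,\ldots,n'\}$ at which an episode of type at least $j$ begins. Select the largest type $i$ beginning then, and set $\sigma'=\sigma+m_i$. If there is no such time, set $\sigma=\sigma'=n'$.

Type $i\ge j$ is selected with probability at most $n'p_i$. Considering the event that exactly one eligible episode begins shows that this probability is at least $\frac34n'p_i$. Hence $E\sigma\le E\sigma'\le9n'/8\le n$.

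During the selected episode, $Y-\mu\ge q_i/2$. It follows that

$$r_\pi(n)\ge E\sum_{\sigma\le t<\sigma'}(Y(Z_t)-\mu)\ge\frac{3n'}{64}\sum_{i\ge j}2^{-i}q_i\ge\frac{3n}{128}H(u_n).$$

The last step uses $2^{-i}q_i\ge\int_{2^{-i}}^{2^{-i+1}}Q$.

*The divergent case.* The same inequality gives $H(a_k)\le\sum_{j:m_j>k}2^{-j}q_j$. Thus $\sum H(a_k)=\infty$ implies $\sum2^{-j}m_jq_j=\infty$.

Consider the event that exactly one episode is active at time $0$, that it has type $j$, and that it has at least $m_j/2$ active times left, counting time $0$. These events are disjoint, and the $j$th has probability at least $\frac78p_jm_j/2\ge2^{-j}/20$. On it, for large $j$,

$$\sup_m\{D_m(X_0)-\tfrac32\mu m\}\ge m_jq_j/8.$$

So (4.1) fails, and Theorem 2 completes the proof. □

**Corollary 2.** *Let $Q(u)=u^{-1/p}$ with $1<p\le\infty$.*

1. *If $a_k=k^{-\beta}$, Wald's equation holds throughout $\mathcal M(a,Q)$ if and only if $\beta(1-1/p)>1$. The worst remainder then has order $n^{(1+\beta/p)/(1+\beta)}$.*
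2. *If $a_k=\rho^k$ with $0<\rho<1$, the worst remainder has order $n^{1/p}(\log n)^{1-1/p}$.*
3. *If $p=\infty$ and $a$ is arbitrary, either the remainder is $o(\sqrt n)$ throughout the class, or Wald's equation fails for some member.*

*Proof.* Here $H(u)$ is a multiple of $u^{1-1/p}$. In the first two cases $u_n$ has order $n^{-\beta/(1+\beta)}$ and $n^{-1}\log n$, respectively. In the third, $\sum a_k<\infty$ implies $ka_k\to0$, and hence $nu_n=o(\sqrt n)$. □

## 6. The regret under mixing

We return to the problem of [2]. Arm $ij$ is the $j$th arm of group $i$. The arms are independent chains that move only when pulled, and a group cannot be re-entered after a later one has been used. The horizon $N$ is known. The regret is

$$R_N(\theta)=\sum_{ij}\Delta_{ij}(\theta)E_\theta T_N(ij),$$

where $T_N(ij)$ counts the pulls of arm $ij$, and $\Delta_{ij}$ is the amount by which its stationary mean reward falls short of the best one.

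Let $I_{ij}(\theta,\lambda)$ be the information number of arm $ij$. Let $\Theta_\ell$ contain the parameters whose first optimal group is $\ell$, and let $\Theta_{\ell j}\subset\Theta_\ell$ contain those for which arm $\ell j$ is optimal. For $\theta\in\Theta_\ell$, put $J(\theta)=\{j:\theta\in\Theta_{\ell j}\}$. The bad set is

$$B_\ell(\theta)=\{\lambda\in\Theta_\ell:J(\lambda)\cap J(\theta)=\emptyset,\ I_{\ell j}(\theta,\lambda)=0\text{ for all }j\in J(\theta)\}.$$

Let $z(\theta,\ell)$ be the minimum of $\sum\Delta_{ij}(\theta)z_{ij}$ over nonnegative weights on the inferior arms of groups $1,\ldots,\ell$, subject to

$$\sum_{i\le k}\sum_jz_{ij}I_{ij}(\theta,\lambda)\ge1. \tag{6.1}$$

This is required for $\lambda\in\Theta_k$ when $k<\ell$, and for $\lambda\in B_\ell(\theta)$ when $k=\ell$. Theorem 1 of [2] gives $z(\theta,\ell)\log N$ as a lower bound for uniformly good strategies under their A1–A3. We call a strategy *efficient* if

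$$\limsup_NR_N(\theta)/\log N\le z(\theta,\ell)\quad\text{for all }\ell\text{ and all }\theta\in\Theta_\ell.$$

For $a$ as in Section 5, let $\mathcal B(a)$ be the class of models with the following properties.

- The parameter set $\Theta$ is finite. Under each parameter, every arm is stationary, has integrable reward and satisfies $\alpha_k\le a_k$.
- Each $I_{ij}(\theta,\lambda)$ is finite, and vanishes exactly when the arm has the same law under $\theta$ and $\lambda$.
- The positive information condition A2 of [2] holds: $\sum_jI_{1j}(\theta,\lambda)>0$ for $\lambda\ne\theta$, and $I_{kj}(\theta,\lambda)>0$ for $\lambda\in\Theta_{kj}$, $\theta\in\Theta_\ell$ and $k<\ell$.

**Theorem 4.** *Every model in $\mathcal B(a)$ has an efficient strategy if and only if*

$$\sum_{k=1}^Na_k=o(\log N). \tag{6.2}$$

*When (6.2) fails, the counterexample can be taken to have two arms, two parameter values, bounded rewards and bounded log-likelihood increments, and to satisfy A3.*

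Thus efficiency survives slightly beyond Wald's equation, for instance when $a_k$ has order $1/(k\log k)$. It can fail for $a_k=1/k$.

**Lemma 2.** *Suppose that a stationary chain has $\alpha_k\le a_k$ and that (6.2) holds. Let $\tau_N=N\wedge\inf\{t:S_t\ge\log N\}$. Then $\tau_N/\log N\to1/\mu$ in $L^1$.*

*Proof.* Almost sure convergence follows from the ergodic theorem. Fix $M>0$, let $S_t'=\sum_{s\le t}(\xi_s\wedge M)$, and put $\mu_M=E_\pi(\xi_1\wedge M)$. Then $S_{\tau_N}'\le\log N+M$.

The function $1+E_x(\xi_1\wedge M)$ takes values in $[0,M+1]$. Apply (5.1) to it, with $Q\equiv M+1$ and $n=\lceil E\tau_N\rceil$, to get

$$\mu_ME\tau_N\le\log N+M+(M+1)\Big(9nu_n+8\sum_{k\le N}a_k\Big).$$

Since $u_n\to0$ as $n\to\infty$, we obtain $\limsup E\tau_N/\log N\le1/\mu_M$ for large $M$. Let $M\to\infty$ and apply the lemmas of Fatou and Scheffé. □

*Proof of Theorem 4. Sufficiency.* We adapt the three-stage strategy of [2, 3]. Fix $\varepsilon>0$. For $\theta\in\Theta_\ell$, let $w_{ij}(\theta)$ be $1+\varepsilon$ times a minimizing weight in (6.1). Give the optimal arms of group $\ell$ weights so large that $w_{\ell j}I_{\ell j}(\theta,\lambda)>1$ whenever this information number is positive. Later groups get weight zero.

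Reject $\lambda$ permanently as soon as the log-likelihood ratio of some parameter against $\lambda$ reaches $\log N$, either on one arm or on all arms together. Likelihoods are conditional on the initial states. By the maximal inequality for nonnegative supermartingales, the true parameter is rejected with probability $O(1/N)$. This contributes $O(1)$ to the regret.

Sampling proceeds as follows until time $N$.

1. *Estimation.* Pull each arm of group 1 exactly $\lceil\sqrt{\log N}\rceil$ times, and compute a maximum likelihood estimate $\hat\theta$. Set $k=1$.
2. *Experimentation.* Bring the sample size of each arm $kj$ up to $\lceil w_{kj}(\hat\theta)\log N\rceil$.
3. *Testing.* If an arm of group $k$ is optimal for every unrejected parameter, use it until time $N$. Otherwise, if all of $\Theta_k$ is rejected, go to step 2 in the next group, or continue arbitrarily if there is none. In the remaining case, pull once each arm $kj$ for which $\Theta_{kj}$ has an unrejected member, and repeat step 3.

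Let $\theta\in\Theta_\ell$ be true. By A2 and the ergodic theorem, there is an event $\Omega_N$, of probability tending to one, on which $\hat\theta=\theta$, $\theta$ is never rejected, and the following hold.

- The experimentation in each group $k<\ell$ ends with all of $\Theta_k$ rejected.
- The experimentation in group $\ell$ ends with $B_\ell(\theta)$ rejected, together with every $\lambda$ having $I_{\ell j}(\theta,\lambda)>0$ for some $j\in J(\theta)$.

By A2, a parameter that survives these rejections lies in $\Theta_\ell$. It is outside the bad set and leaves the laws of the arms $\ell j$, $j\in J(\theta)$, unchanged. So all these arms are optimal for it. The strategy therefore commits at once, and its loss on $\Omega_N$ is at most $(1+\varepsilon)z(\theta,\ell)\log N+o(\log N)$.

Now suppose that $\Omega_N$ fails but $\theta$ is not rejected. The strategy does not pass group $\ell$, and it can commit only to an optimal arm. Steps 1 and 2 use $O(\log N)$ pulls. An inferior arm $kj$ is used in step 3 only while some $\lambda\in\Theta_{kj}$ survives.

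If $k<\ell$, that arm has positive information against $\lambda$ by A2. If $k=\ell$, either that arm or an optimal arm of $\theta$ in group $\ell$ has positive information, since otherwise their order of merit would be the same under $\lambda$. In both cases an informative arm is pulled in every round while $\lambda$ survives.

The number of inferior pulls in step 3 is thus bounded by a fixed finite sum of times of the kind in Lemma 2. These times, divided by $\log N$, are uniformly integrable. Their expectation on $\Omega_N^c$ is therefore $o(\log N)$. As $\Theta$ is finite, letting $\varepsilon$ decrease sufficiently slowly with $N$ gives an efficient strategy.

*Necessity.* Take two groups with one arm each, and $\Theta=\{\theta,\lambda\}$. The second arm pays independent fair coin tosses. The first has state $(Z_t,W_t)$ and pays $W_t$, where $Z$ is the episode chain of Section 5. Given $Z$, the $W_t$ are independent Bernoulli variables. Their mean is $1/2$ if $Z_t\ne\emptyset$. If $Z_t=\emptyset$, it is $\eta$ under $\theta$ and $1-\eta$ under $\lambda$, where $0<\eta<1/2$.

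The argument for (5.5) applies under both parameters, so the model lies in $\mathcal B(a)$. It satisfies A3 as before. With $\pi_0=P\{Z_0=\emptyset\}\ge7/8$, both reward gaps equal $\Delta=\pi_0(1/2-\eta)$, and

$$\mu=\pi_0(1-2\eta)\log\frac{1-\eta}{\eta},\qquad z(\theta,2)=\Delta/\mu,\qquad z(\lambda,1)=0.$$

Let $T$ be the number of pulls of the first arm, and let $\mathcal E_t=\{Z_s\ne\emptyset\text{ for }0\le s\le t\}$. The two laws of the history up to time $t$ agree on $\mathcal E_t$. Hence every strategy, randomized or not, satisfies

$$R_N(\theta)+R_N(\lambda)=\Delta\sum_{t<N}\big(P_\theta\{T>t\}+P_\lambda\{T\le t\}\big)\ge\Delta\sum_{t<N}P(\mathcal E_t).$$

For $t\ge1$ with $a_{2t}>0$, take the least $j\ge1$ with $2^{-j}\le a_{2t}$. Then $m_j>2t$. An episode of type $j$ covers $[0,t]$ if it begins at any of $m_j-t\ge m_j/2$ times, so

$$P(\mathcal E_t)\ge1-\exp(-2^{-j}/16)\ge a_{2t}/64.$$

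Since $a$ is nonincreasing, we conclude that

$$R_N(\theta)+R_N(\lambda)\ge\frac{\Delta}{128}\sum_{k=2}^Na_k. \tag{6.3}$$

For an efficient strategy, the left side is at most $(\Delta/\mu+o(1))\log N$. As $\eta\downarrow0$, $\mu\to\infty$. If (6.2) fails, a sufficiently small fixed $\eta$ therefore makes efficiency incompatible with (6.3). □

For $a_k=k^{-\beta}$ with $0<\beta<1$, inequality (6.3) forces total regret of order at least $N^{1-\beta}$. Harris recurrence, positive information and bounded increments therefore do not even guarantee that a uniformly good strategy exists.

## 7. Appendix

The next statement restates for stopping times a classical consequence of the filling scheme and Hopf's maximal lemma; compare Neveu [15]. We claim no novelty for the argument.

**Proposition.** *If the stationary chain is ergodic, Wald's equation holds from $\pi$-almost every initial state.*

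*Proof.* Work on the absorbing set of full measure where all $P^kY$ are finite. Fix a sign and $\varepsilon>0$, and put $f=\pm(Y-\mu)-\varepsilon$. Define $v_0=0$ and $v_{N+1}=(f+Pv_N)^+$. By backward induction,

$$v_N(x)=\max_{\tau\le N}E_x\sum_{t<\tau}f(X_t),$$

so $v_N$ increases to a limit $v$.

Integrating $v_{N+1}\le f\mathbf 1_{\{v_{N+1}>0\}}+Pv_N$ gives $\int_{\{v_{N+1}>0\}}f\,d\pi\ge0$. Hence $\int_{\{v>0\}}f\,d\pi\ge0$. Since $\pi(f)<0$, we have $\pi\{v=0\}>0$.

The inequality $v\ge f+Pv$ shows that $\{v<\infty\}$ is absorbing. By ergodicity it has full measure. Taking both signs and all positive rational $\varepsilon$ proves the proposition. □
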